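# Online Prediction under Submodular Constraints: Two-Way Reductions to Expert Advice and the Minimax Tracking Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear prediction, with losses in $[-1,1]^n$, over the base polyhedron of an arbitrary submodular function $f$. We attach to $f$ a list of $O(\log n)$ explicit weights $w_k$. Up to absolute constants, the minimax regret lies between $\sum_k w_kv(2^k)$ and $\sum_k w_kv(4^k)$, where $v(N)$ is the minimax regret for $N$ experts. This holds for every schedule of delayed full-information feedback and every weighted $\ell_1$ penalty on changes of the comparator, with the penalty rescaled by absolute constants. As a consequence, we determine the minimax tracking regret up to an absolute constant for every $f$, horizon, fixed delay and path length. After randomized preprocessing, one polynomial-time algorithm attains it for all path lengths. The regret bounds extend to intersections of polymatroids in which each element meets at most $d$ constraints, with constants depending on $d$.

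## 1 Introduction

Many combinatorial concept classes, including $r$-sets, spanning trees and permutations, consist of the extreme points of the base polyhedron $B(f)$ of a submodular function $f$. In the online problem over such a class, the player picks a concept $c_t$ at each trial and pays $c_t\cdot\ell_t$. Suehiro, Hatano, Kijima, Takimoto and Nagano [16] gave polynomial-time projection and decomposition procedures for every $f$. They combined these with Euclidean and entropic updates, and asked for a tight lower bound on the regret.

The wider question is how the difficulty of learning depends on $f$. The simplest base polyhedron, that of the experts problem, is understood in many settings, including changing comparators [2, 10] and delayed feedback [18]. For other polyhedra one usually repeats each analysis with a generic regularizer. The resulting bounds depend on a diameter or on $f([n])$, and need not be tight.

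We show that a whole family of these settings is governed by one concave function of one variable. Let $R_p$ contain each element independently with probability $p$, and put

$$\rho(p)=\mathbf E\big[f(R_p)+f([n]\setminus R_p)-f([n])\big].$$

Its increments $w_k$ between the points $4^{-k}$ serve as weights. Prediction over $B(f)$ is no harder than a weighted collection of experts problems, in which problems with $4^k$ experts have total weight about $w_k$. It is no easier than the corresponding collection with $2^k$ experts (Theorem 1). The two bounds match whenever squaring the number of experts, and rescaling the penalty by a constant, changes the regret by only a constant factor.

Our main application is tracking. Suppose that the feedback has delay $\tau$ and the comparator may move a total $\ell_1$ distance $P$. Unless the horizon $T$ is very short or $P$ is very large, the minimax regret is

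$$\Theta\Big(\sqrt{\tau T}\,\sum_kw_k\sqrt k+\sqrt{\tau TP\sum_kw_kk}\,\Big).$$

Theorem 3 covers all parameter values. The case $P=0$, $\tau=1$ answers the question of [16] in terms of $T$. That case does not determine the others: polyhedra with the same static regret and diameter, up to constants, can have tracking regrets of different orders. Theorem 4 extends the regret bounds to several submodular constraints, which covers the matchings of every bipartite graph.

**Relation to earlier work.** Tight or nearly tight static bounds are known for particular classes [4, 12, 17]. Under a different loss normalization, Hedge is nearly optimal on all 0/1 classes [7], and it is optimal in extensive-form games [15]. Sequential complexities characterize static regret abstractly [14], and near-optimal regularizers can be computed in time exponential in the dimension [9]. Path-length bounds go back to [20], and their optimal form in terms of the Euclidean diameter is in [19]. We know of no earlier tracking bound that is tight for each base polyhedron, or for each matroid.

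We borrow several tools. The surrogate loss is that of Cutkosky and Orabona [5]. Lemma 2 adapts the correlation-gap argument of [1], and Lemma 3 is an exact, Lipschitz form of contention resolution [3]. Section 6 uses a sampling argument in the style of [13].

## 2 Preliminaries

Let $f:2^{[n]}\to\mathbb R$ be submodular with $f(\emptyset)=0$, given by a value oracle. Write $x(S)=\sum_{i\in S}x_i$ and

$$B(f)=\{x: x(S)\le f(S)\text{ for all }S,\ x([n])=f([n])\}.$$

An ordering of $[n]$ generates the *greedy vertex*, whose $i$-th coordinate is the marginal value of $i$ given its predecessors. These vertices form the set $\mathcal C$ of extreme points [8]. The function $f^\#(S)=f([n]\setminus S)-f([n])$ is submodular, and $B(f^\#)=-B(f)$.

We assume that $B(f)$ is not a single point. The probability simplex in $\mathbb R^N$ is $\Delta_N$, and $\lesssim$ hides absolute constants.

### 2.1 Protocols

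A *protocol* consists of a horizon $T$, sets $I_1\subseteq\dots\subseteq I_T$ with $I_t\subseteq[t-1]$, and numbers $\lambda_{st}\ge0$. The losses $\ell_t\in[-1,1]^n$ are fixed in advance. At trial $t$ the player knows $\ell_s$ for $s\in I_t$. The range $[0,1]^n$ used in [16] is equivalent up to scaling, because all points of $B(f)$ have the same coordinate sum.

Every point of $B(f)$ is the mean of a random extreme point. We therefore regard the player as choosing $x_t\in B(f)$ deterministically. For a comparator sequence $u=(u_1,\dots,u_T)$, put

$$\mathrm{Reg}(u)=\sum_t\ell_t\cdot(x_t-u_t),\qquad \Lambda(u)=\sum_{s<t}\lambda_{st}\|u_s-u_t\|_1 .$$

Let $V(f)$ be the minimax value of $\mathrm{Reg}(u)-\Lambda(u)$ when all $u_t\in B(f)$. Let $V_{\mathcal C}(f)$ be the value when all $u_t\in\mathcal C$.

Weights $\lambda_{t,t+1}=\lambda$, with all others zero, describe tracking, and $\lambda\ge T$ gives static regret. Other weights can link trials that belong to related tasks.

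Let $v(N,\gamma)$ be the value of the same protocol for $N$ experts. Here $x_t\in\Delta_N$, each $u_t$ is a unit vector, and the penalty is $\gamma\Lambda$. Duplicating an expert shows that $v$ is nondecreasing in $N$. Also $v(1,\gamma)=0$.

### 2.2 The profile

Put $F(p)=\mathbf Ef(R_p)$ and $b_i(p)=\mathbf E[f(R_p\cup\{i\})-f(R_p\setminus\{i\})]$. Each $b_i$ is nonincreasing, and $F'=\sum_ib_i$. The *profile*

$$\rho(p)=F(p)+F(1-p)-f([n])$$

is therefore concave and symmetric about $1/2$, with $\rho(0)=0$. It is the mean width of $B(f)$ in the direction of the indicator vector of $R_p$. Define

$$K=\lceil\log_2(n+1)\rceil,\quad \rho_k=\rho(4^{-k})\ \ (k\in[K]),\quad \rho_{K+1}=0,\quad w_k=\rho_k-\rho_{k+1}.$$

For $r_1\ge\dots\ge r_K>0=r_{K+1}$, let $\kappa_r(s)=\max\{k:r_k\ge s\}$. For a nondecreasing function $\phi$ with $\phi(0)=0$, write

$$\langle r,\phi\rangle=\sum_{k=1}^K(r_k-r_{k+1})\phi(k)=\int_0^{r_1}\phi(\kappa_r(s))\,ds=\sum_{k=1}^Kr_k\big(\phi(k)-\phi(k-1)\big).\tag{1}$$

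This expression is monotone and homogeneous in $r$, and $\langle\rho,\phi\rangle=\sum_kw_k\phi(k)$. Below, $\phi$ always denotes such a function.

### 2.3 Examples

**$r$-sets.** For $r\le n/2$, the width in direction $S$ is $\min\{|S|,n-|S|,r\}$. The case $r=1$ is the experts problem.

**Permutahedra.** The permutahedron has width $|S|(n-|S|)$. The truncated permutahedron of [16] with largest entry $m$ is, up to translation and reflection, the Minkowski sum of the $r$-set polytopes for $r<m$. Profiles add under Minkowski sums.

**Spanning trees.** In the complete graph on $m$ vertices, the width is at most $\min\{m,|S|\}$. At $p=1/m$, with high probability, $R_p$ has rank $\Omega(m)$ and its complement is connected. Concavity then gives $\rho(p)=\Theta(\min\{m,pm^2\})$ for $p\le1/2$.

## 3 Algorithm

### 3.1 Main structure

**Theorem 1.** *For every submodular $f$ and every protocol,*

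$$\frac14\sum_{k=1}^Kw_k\,v(2^k,4)\ \le\ V_{\mathcal C}(f)\ \le\ V(f)\ \le\ 384\sum_{k=1}^Kw_k\,v(4^k,1/11).$$

This section proves the upper bound, and Section 4 proves the lower bound.

A *simplex representation* of a convex set $X\subseteq\mathbb R^n$ consists of a point $o$ and finitely many *games* $g$. Each game has a weight $\omega_g>0$, a level $k_g\in[K]$, a matrix $A_g$ with $4^{k_g}$ columns from $\{0,\pm e_1,\dots,\pm e_n\}$, and a map $\pi_g:X\to\Delta_{4^{k_g}}$. For all $u,u'\in X$ we require

$$u=o+\sum_g\omega_gA_g\pi_g(u),\qquad \sum_g\omega_g\|\pi_g(u)-\pi_g(u')\|_1\le\frac83\|u-u'\|_1.\tag{2}$$

**Theorem 2.** *Every $B(f)$ has a simplex representation with polynomially many games such that $\sum_g\omega_g\phi(k_g)\le192\langle\rho,\phi\rangle$ for all $\phi$. With $192$ replaced by $423$, the data $o,\omega_g,A_g$ can be computed in time $\mathrm{poly}(n,\log(1/\delta))$, with failure probability at most $\delta$.*

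The maps $\pi_g$ are needed only in the analysis. The algorithm runs one experts algorithm for each game.

> **Algorithm 1** (Prediction through a simplex representation). At trial $t$:
>
> 1. Obtain a distribution $\xi_{g,t}$ from the experts algorithm of each game. Let $y_t=o+\sum_g\omega_gA_g\xi_{g,t}$.
> 2. Let $x_t$ be the Euclidean projection of $y_t$ onto $B(f)$. Let $\sigma_t=\mathrm{sign}(y_t-x_t)$ coordinatewise, with $\mathrm{sign}(0)=0$.
> 3. Decompose $x_t$, and predict a random $c_t\in\mathcal C$ with mean $x_t$.
> 4. When $\ell_t$ is revealed, give each game the loss $\ell_{g,t}=A_g^\top(\ell_t+\sigma_t)/2$.

The entries of $\ell_{g,t}$ lie in $[-1,1]$. By [16, Theorems 2 and 3], steps 2 and 3 take $O(n^6+n^5EO)$ time, where $EO$ is the cost of an oracle call.

**Lemma 1.** *For every trial $t$ and every $u\in B(f)$,*

$$\ell_t\cdot(x_t-u)\le2\sum_g\omega_g\,\ell_{g,t}\cdot(\xi_{g,t}-\pi_g(u)).$$

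*Proof.* Omit the index $t$. The point $x$ maximizes the linear function with coefficients $y-x$ over $B(f)$. By the optimality conditions for the greedy algorithm [8], every upper level set $S$ of $y-x$ satisfies $x(S)=f(S)$. Since $\sigma=\mathbf 1_{\{y>x\}}+\mathbf 1_{\{y\ge x\}}-\mathbf 1$, we get $\sigma\cdot(x-u)\ge0$. Thus

$$\sigma\cdot(y-u)\ge\|y-x\|_1.\tag{3}$$

It follows that $\ell\cdot(x-u)\le\ell\cdot(y-u)+\|y-x\|_1\le(\ell+\sigma)\cdot(y-u)$. Now substitute (2). □

*Proof of the upper bound in Theorem 1, given Theorem 2.* Put $\gamma=1/11$, and use a minimax strategy for the penalty $\gamma\Lambda$ in each game.

Any distributions $\pi_1,\dots,\pi_T$ have a coupling $a_t\sim\pi_t$ with $\Pr[a_s\ne a_t]\le\|\pi_s-\pi_t\|_1$ for all $s,t$ [11]. Averaging over this coupling, the regret of game $g$ against a sequence of distributions $\pi$ is at most $v(4^{k_g},\gamma)+2\gamma\Lambda(\pi)$. Lemma 1 and (2) give

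$$\mathrm{Reg}(u)\le2\sum_g\omega_g\,v(4^{k_g},\gamma)+\frac{32\gamma}{3}\Lambda(u).$$

Since $32\gamma/3<1$, Theorem 2 completes the proof. □

### 3.2 Covering by boxes

A *box cover* of $X$ of size $r_1\ge\dots\ge r_K>0$ consists of a point $o$ and axis-parallel boxes $Q_1,\dots,Q_K$ containing $o$, such that:

- the side lengths of $Q_k$ sum to at most $4^kr_k$;
- every point of $X$ is within $\ell_1$ distance $2r_k$ of $Q_k$;
- every point of $X$ is within $\ell_1$ distance $4r_1$ of $o$.

**Lemma 2.** *$B(f)$ has a box cover of size $(\rho_k)$. In particular, its $\ell_1$ diameter is at most $8\rho_1$.*

*Proof.* Let $p\le1/2$, $x\in B(f)$ and $S=\{i:x_i>b_i(p)\}$. For $R=R_p$, submodularity gives

$$x(S\cup R)\le f(R)+\sum_{i\in S\setminus R}\big(f(R\cup\{i\})-f(R)\big).$$

The left side has mean $(1-p)x(S)+pf([n])$. The right side has mean $F(p)+(1-p)\sum_{i\in S}b_i(p)$. Hence

$$(1-p)\|(x-b(p))_+\|_1\le F(p)-pf([n]).$$

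The same argument for $f^\#$ and $-x$ gives

$$(1-p)\|(b(1-p)-x)_+\|_1\le F(1-p)-(1-p)f([n]).$$

So $x$ is within distance $2\rho(p)$ of the box $[b(1-p),b(p)]$. The side lengths of this box sum to $\rho'(p)\le\rho(p)/p$.

Take $p=4^{-k}$ for $Q_k$, and take $o=b(1/2)$. The distance from $x$ to $o$ is at most $2\rho(1/2)\le4\rho_1$. □

### 3.3 From boxes to simplices

We first treat a single box with a bound on the total mass.

**Lemma 3.** *Let $N\ge4$, $a>0$, and $\bar z\in\mathbb R_+^m$ with $\|\bar z\|_1\le Na/2$. Let $Z=\{z:0\le z\le\bar z,\ \|z\|_1\le a\}$. Let $q\ge\max\{m,N\}$ be prime, and put $\omega=12a/q^2$. Then there are $q^2$ matrices $A_g$, each with $N$ columns from $\{0,e_1,\dots,e_m\}$, and maps $\pi_g:Z\to\Delta_N$, that satisfy (2) with $o=0$ and $\omega_g=\omega$.*

*Proof.* Call the elements of $[N-1]\times\mathbb F_q$ *atoms*. Give coordinate $i$ its own set of $n_i=\lceil q\bar z_i/(4a)\rceil$ atoms. This uses at most $Nq/8+m\le(N-1)q$ atoms.

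The games are the $q^2$ lines $\{(c,\alpha+\beta c):c\in[N-1]\}$. Each atom lies on $q$ lines, and two atoms share at most one line. The experts of a game are its atoms and one null expert. An atom of coordinate $i$ has column $e_i$, and all other columns are zero.

Consider vectors indexed by atoms, and put

$$Y=\{y:0\le y_j\le1/2\text{ for all }j,\ \|y\|_1\le q/8\}.$$

For $y\in Y$, let $\hat\pi_g(y)$ give each atom $j\in g$ probability $y_j/\max\{1,y(g)\}$, and give the remainder to the null expert. Then

$$\frac1q\sum_{g\ni j}\hat\pi_g(y)_j=y_j-h_j(y),\qquad h_j(y)=\frac1q\sum_{g\ni j}y_j\Big(1-\frac1{\max\{1,y(g)\}}\Big).$$

On a random line through $j$, the mean of $y(g)-y_j$ is at most $1/8$. By Markov's inequality, at most a quarter of these lines have $y(g)>1$. So $0\le h(y)\le y/4$.

A line with $y(g)>1$ through $j$ contributes a vector of $\ell_1$ norm $1/q$ to $\partial h/\partial y_j$. A line with $y(g)<1$ contributes nothing. Since $h$ is continuous and piecewise smooth, and $Y$ is convex, $h$ is $1/4$-Lipschitz in $\ell_1$.

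For $z\in Z$, set $\bar y_j=z_i/(n_i\omega q)$ on the atoms of coordinate $i$, and $\bar y_j=0$ on unused atoms. Then $\bar y_j\le1/3$ and $\|\bar y\|_1\le q/12$. The map $y\mapsto\bar y+h(y)$ therefore sends $Y$ into itself and is a contraction.

Let $y$ be its fixed point, and define $\pi_g(z)=\hat\pi_g(y)$. The equation $y-h(y)=\bar y$ gives $\omega\sum_gA_g\pi_g(z)=z$.

The fixed point is a $4/3$-Lipschitz function of $\bar y$. Each $\hat\pi_g$ is $2$-Lipschitz in the coordinates on $g$. Thus

$$\omega\sum_g\|\pi_g(z)-\pi_g(z')\|_1\le2\omega q\cdot\frac43\|\bar y-\bar y'\|_1=\frac83\|z-z'\|_1.\qquad\square$$

**Lemma 4.** *A convex set with a box cover of size $r$ has a simplex representation with $\sum_g\omega_g\phi(k_g)\le192\langle r,\phi\rangle$ for all $\phi$.*

*Proof.* For $j\ge1$, let $s_j=2^{-j}r_1$ and $k_j=\kappa_r(s_j)$. Let $J$ be the first index with $k_J=K$. Put $H_0=\{o\}$ and $H_J=\mathbb R^n$. For $0<j<J$, let $H_j$ be the smallest box containing $H_{j-1}$ and $Q_{k_j+1}$.

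Let $u^{(j)}$ be the point $u$ clipped coordinatewise to $H_j$. Let $z^j(u)\in\mathbb R_+^{2n}$ list the positive and negative parts of $u^{(j)}-u^{(j-1)}$. The nested boxes cut each coordinate axis into consecutive intervals, so

$$u=o+\sum_j\big(u^{(j)}-u^{(j-1)}\big),\qquad \sum_j\|z^j(u)-z^j(u')\|_1=\|u-u'\|_1.$$

We apply Lemma 3 to $z^j$ with $a=8s_j$ and $N=4^{k_j}$. Its two hypotheses hold as follows.

*Mass.* The norm $\|z^j(u)\|_1$ is at most the distance from $u$ to $H_{j-1}$. For $j=1$ this is at most $4r_1=a$. For $j>1$ it is at most $2r_{k_{j-1}+1}<2s_{j-1}<a$.

*Caps.* For $j<J$, the entries of $z^j$ are capped by the amounts by which $H_j$ extends $H_{j-1}$. Both $H_{j-1}$ and $Q_{k_j+1}$ contain $o$, so these caps sum to at most $4^{k_j+1}r_{k_j+1}\le Na/2$. For $j=J$, cap each entry by $a$. These caps sum to $2na\le4^Ka/2$.

Negate the columns that represent negative parts, and take all the games together. This gives (2). Layer $j$ has total weight $96s_j$. Since $\kappa_r(s)\ge k_j$ on $[s_j/2,s_j]$, equation (1) gives $\sum_js_j\phi(k_j)\le2\langle r,\phi\rangle$. □

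*Proof of Theorem 2.* Combine Lemmas 2 and 4. Concavity gives $\rho_K\ge4^{1-K}\rho_1$, so $J=O(\log n)$. We can take $q=O(n^2)$.

It remains to compute a box cover. The marginal values of element $i$ lie in an interval of length $d_i=f(\{i\})+f([n]\setminus\{i\})-f([n])$. Every width $f(S)+f([n]\setminus S)-f([n])$ lies in $[0,\sum_id_i]$. Counting only the singleton outcomes of $R_p$ gives $\rho_K\ge4^{-K}\sum_id_i/2$.

By Hoeffding's inequality, polynomially many samples therefore estimate all $\rho_k$, and all the required vectors $b(p)$ in $\ell_1$, to within $\rho_K/10$. Nested random sets keep the estimates of $b(p)$ monotone in $p$.

Let $r_k$ be twice the largest estimate among $\rho_k,\dots,\rho_K$. Then $1.8\rho_k\le r_k\le2.2\rho_k$, and the estimated boxes form a cover of size $r$. Apply Lemma 4 and (1). □

## 4 Lower bound

Call a random loss sequence *fair* if $\mathbf E[\ell_t\mid\ell_s,\ s\in I_t]=0$ for every $t$. Every player has expected loss zero against a fair sequence. Define its *gain* by

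$$\Gamma_\gamma=\mathbf E\max_u\Big[-\sum_t\ell_t\cdot u_t-\gamma\Lambda(u)\Big],$$

where $u$ ranges over the allowed comparators. The gain is a lower bound on the value with penalty $\gamma\Lambda$.

**Lemma 5.** *For $N$ experts and any $\epsilon>0$, some finitely supported fair sequence has $\Gamma_\gamma\ge v(N,2\gamma)/2-\epsilon$.*

*Proof.* This is the usual minimax and centering argument (see [14]). The strategies form a compact convex set in the product topology. On each loss sequence, the penalized regret is continuous and affine in the strategy. By the minimax theorem [6], some finitely supported distribution of losses forces expected penalized regret at least $v(N,2\gamma)-2\epsilon$ on every strategy.

Let $\mu_t=\mathbf E[\ell_t\mid\ell_s,\ s\in I_t]$, and consider the player who picks a smallest coordinate of $\mu_t$. Since $\min_a\mu_{t,a}\le\mu_t\cdot u_t$,

$$v(N,2\gamma)-2\epsilon\le\mathbf E\max_u\Big[\sum_t(\mu_t-\ell_t)\cdot u_t-2\gamma\Lambda(u)\Big].$$

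The sequence $(\ell_t-\mu_t)/2$ lies in $[-1,1]^N$ and has the required gain. It is fair because $I_s\subseteq I_t$ whenever $s\in I_t$. □

We next place several experts problems inside one set $X$. Suppose that problem $k$ has $N_k$ experts, and let $\mathbf a=(a_k)$ choose one expert from each problem. A *hashing* with masses $m_k\ge0$ and stretch $\gamma$ consists of jointly distributed disjoint sets $U_{k,a}\subseteq[n]$ and points $c(\mathbf a)\in X$. For some constants $\alpha_k$ we require

$$\mathbf E\,c(\mathbf a)(U_{k,a})=\alpha_k+m_k\mathbf 1[a=a_k],\qquad \mathbf E\|c(\mathbf a)-c(\mathbf a')\|_1\le2\gamma\sum_km_k\mathbf 1[a_k\ne a'_k].\tag{4}$$

**Lemma 6.** *Take fair sequences $\ell^k$ for the experts problems, with gains $\Gamma^k_\gamma$, independently of each other and of the hashing. Give each element of $U_{k,a}$ the loss $\ell^k_{t,a}$, and give all other elements loss zero. The resulting sequence is fair for each value of the hashing. Using only the points $c(\mathbf a)$ as comparators, it has $\Gamma_1\ge\sum_km_k\Gamma^k_\gamma$.*

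*Proof.* Fairness follows from independence. Let $(a_{k,t})_t$ be an optimal comparator for $\ell^k$, and use $u_t=c(\mathbf a_t)$. Average first over the hashing. By (4), the loss at trial $t$ becomes

$$\sum_k\Big(\alpha_k\sum_a\ell^k_{t,a}+m_k\ell^k_{t,a_{k,t}}\Big).$$

The terms containing $\alpha_k$ have mean zero. Distinct unit vectors are at distance $2$, so the expected penalty is at most the $m_k$-weighted sum of the experts' penalties. □

**Lemma 7.** *$B(f)$ and $B(f^\#)$ have hashings into their extreme points with $N_k=2^k$ for $k\in[K]$ and stretch $2$. Their masses satisfy $m_k+m_k^\#\ge w_k$.*

*Proof.* Let $p_k=4^{-k}$ for $k\le K$, let $p_{K+1}=0$, and put $q_k=p_k-p_{k+1}$. Each element independently joins at most one set, choosing each $U_{k,a}$ with probability $q_k$. This is possible because $\sum_k2^kq_k<1$.

Given $\mathbf a$, list the blocks $U_{K,a_K},\dots,U_{1,a_1}$, followed by one block of all remaining elements. Order each block by index. Let $c(\mathbf a)$ be the greedy vertex of this ordering.

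The blocks up to and including $U_{k,a_k}$ form a copy of $R_{p_k}$. Hence

$$\mathbf E\,c(\mathbf a)(U_{k,a_k})=F(p_k)-F(p_{k+1}).$$

Now let $a\ne a_k$. Conditionally on the blocks, each element of the last block lies in $U_{k,a}$ with probability $q_k/(1-p_1)$. So the first part of (4) holds with

$$\alpha_k=\frac{q_k\big(f([n])-F(p_1)\big)}{1-p_1},\qquad m_k=F(p_k)-F(p_{k+1})-\alpha_k.$$

For the second part, let $c^-$ be the greedy vertex obtained by merging $U_{k,a_k}$ into the last block. In passing from $c^-$ to $c(\mathbf a)$, the elements of $U_{k,a_k}$ only lose predecessors, and all other elements only gain them. By submodularity, the coordinates in $U_{k,a_k}$ do not decrease and the others do not increase. The coordinate sum is fixed, so

$$\|c(\mathbf a)-c^-\|_1=2\big(c(\mathbf a)-c^-\big)(U_{k,a_k}).$$

For $a\ne a_k$, symmetry and the same monotonicity give

$$\mathbf E\,c^-(U_{k,a_k})=\mathbf E\,c^-(U_{k,a})\ge\alpha_k.$$

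Thus $\mathbf E\|c(\mathbf a)-c^-\|_1\le2m_k$, and in particular $m_k\ge0$. The vertex $c^-$ does not depend on $a_k$, so changing $a_k$ moves $c(\mathbf a)$ by at most $4m_k$ in expectation. Changing one coordinate of $\mathbf a$ at a time proves (4) with $\gamma=2$.

Finally, $F+F^\#=\rho$ and $f([n])+f^\#([n])=0$. Therefore $m_k+m_k^\#=w_k+q_k\rho_1/(1-p_1)\ge w_k$. □

*Proof of the lower bound in Theorem 1.* Lemmas 5–7 give $V_{\mathcal C}(f)\ge\frac12\sum_km_kv(2^k,4)$, and likewise for $f^\#$. Negating the losses shows that $V_{\mathcal C}(f^\#)=V_{\mathcal C}(f)$. Average the two inequalities. □

## 5 Tracking with delayed feedback

Fix an integer $1\le\tau\le T$, and let $I_t=\{s:s\le t-\tau\}$. Ordinary feedback is the case $\tau=1$. The *path length* of $u$ is $\sum_t\|u_{t+1}-u_t\|_1$. Let $\mathcal R(P)$ be the minimax regret against sequences in $B(f)$ of path length at most $P$. Define

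$$\phi_\lambda(k)=\min\Big\{T,\ \sqrt{\tau Tk}+\frac{\tau Tk}{\lambda}\Big\},\qquad \Psi(\lambda)=\sum_{k=1}^Kw_k\phi_\lambda(k).$$

Rescaling $\lambda$ by a constant changes $\Psi(\lambda)$ by at most a constant factor.

**Theorem 3.** *The following hold with absolute constants, for every $f$, $T$ and $\tau\le T$.*

*(i) If the penalty is $\lambda>0$ times the path length, then $V(f)$ and $V_{\mathcal C}(f)$ are both $\Theta(\Psi(\lambda))$.*

*(ii) For every $P\ge0$, $\ \mathcal R(P)=\Theta\big(\inf_{\lambda>0}\{\lambda P+\Psi(\lambda)\}\big)$.*

*(iii) One algorithm attains these upper bounds for all $\lambda$ and $P$. After the randomized preprocessing of Theorem 2, it uses $\mathrm{poly}(n,\log T)$ real operations and oracle calls per trial.*

The proof needs two facts about experts. The first uses the step-size aggregation of [19] and the interleaving of [18].

**Lemma 8.** *For $N\ge2$ experts, one algorithm has regret $O(\sqrt{\tau T(1+P)\ln N})$ against every sequence in $\Delta_N$, where $P$ is the path length of that sequence. It takes $\mathrm{poly}(N,\log T)$ operations per trial.*

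*Proof.* First let $\tau=1$ and $L=\ln(N+1)$. Run mirror descent with step size $\eta$ and regularizer $\sum_a(x_a+1/N)\ln(x_a+1/N)$. On $\Delta_N$ this regularizer is $1/2$-strongly convex in $\ell_1$. Its Bregman divergence $D(\cdot,x)$ is $L$-Lipschitz in $\ell_1$. The standard one-step inequality is

$$\ell_t\cdot(x_t-u_t)\le\eta+\big(D(u_t,x_t)-D(u_t,x_{t+1})\big)/\eta.$$

Summing gives regret at most $\eta T+L(2+P)/\eta$.

Run copies with $\eta_i=2^i\sqrt{L/T}$ for $1\le i\le1+\lceil\log_2T\rceil$. Combine them by Hedge with rate $1/\sqrt T$ and prior proportional to $2^{-i}$. The extra regret against copy $i$ is $O(i\sqrt T)$. Since $P\le2(T-1)$, some $2^i$ is within a factor $2$ of $\sqrt{2+P}$. This proves the case $\tau=1$.

For general $\tau$, run this algorithm separately on each residue class of trials modulo $\tau$. Each class has at most $2T/\tau$ trials and path length at most $P$. □

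**Lemma 9.** *For $2^k$ experts and penalty $\lambda$ times the path length, some fair sequence has gain $\Omega(\phi_\lambda(k))$. Its losses are independent across consecutive groups of $\tau$ trials.*

*Proof.* There are $M=\lfloor T/\tau\rfloor$ complete groups. Let $m_0$ be the least positive integer with $\frac\tau3\min\{m_0,\sqrt{m_0k}\}\ge4\lambda$, and let $m=\min\{m_0,M\}$. Form $\lfloor M/m\rfloor$ phases of $m$ groups each, and use zero losses afterwards.

Identify the experts with $\{\pm1\}^k$. Split the groups of each phase as evenly as possible into $k$ parts. Each group draws an independent uniform sign $\epsilon$. Throughout a group in part $j$, expert $a$ has loss $\epsilon a_j$. The delay makes this sequence fair.

A sum of $r$ uniform signs has mean absolute value at least $\sqrt{r/3}$. So the best expert of a phase gains at least $\frac\tau3\min\{m,\sqrt{mk}\}$ in expectation. If there is more than one phase, then $m=m_0$ and a switch costs at most half of this amount. The total gain is therefore at least $\frac T{24}\min\{1,\sqrt{k/m}\}$.

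The claim follows from $m\le T/\tau$ and $m\le k\big(1+12\lambda/(\tau k)\big)^2$. □

*Proof of Theorem 3.* Use Lemma 8 in every game of Algorithm 1. The regret of a game is also at most $2T$. Hence, for every $\lambda>0$, it is at most $O(\phi_\lambda(k_g))$ plus $\lambda$ times the path length of its comparator. By Lemma 1, (2) and Theorem 2, every $u$ of path length $P$ satisfies

$$\mathrm{Reg}(u)\le O(\Psi(\lambda))+\tfrac{16}3\lambda P\qquad\text{for all }\lambda>0.$$

This proves (iii) and both upper bounds.

For the lower bounds, apply Lemmas 6 and 7 to the sequences of Lemma 9 with penalty $2\lambda$. Choose the better of $f$ and $f^\#$, negating the losses in the latter case. Then fix a value of the hashing that achieves at least the average gain. For each $\lambda$, this gives a fair sequence over $B(f)$ with independent groups and gain $\Omega(\Psi(\lambda))$ against extreme points. This proves (i).

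Letting $\lambda\to\infty$ proves (ii) for $P=0$. It also shows that $\mathcal R(P)\gtrsim\rho_1\sqrt{\tau T}$ for all $P$.

Now let $P>0$ and $\mathcal R=\mathcal R(P)$. Take the sequence above for $\lambda=4\mathcal R/P$, and fix $\bar u\in B(f)$. Let $G(P')$ be the maximum of $\sum_t\ell_t\cdot(\bar u-u_t)$ over sequences in $B(f)$ of path length at most $P'$.

Fairness gives $\mathbf EG(P)\le\mathcal R$. The function $G$ is nonnegative and concave, so $\mathbf EG(2^jP)\le2^j\mathcal R$.

By Lemma 2, changing the losses of one group changes any $G(P')$ by at most $16\tau\rho_1$. The Efron–Stein inequality gives $\mathrm{Var}\,G(P')\lesssim\tau T\rho_1^2\lesssim\mathcal R^2$.

Sort the comparators into dyadic ranges of path length, and use $(z-a)_+\le z^2/(4a)$. This yields

$$\Psi(\lambda)\lesssim\mathbf EG(P)+\sum_{j\ge1}\mathbf E\big(G(2^jP)-2^{j+1}\mathcal R\big)_+\le\mathcal R+\sum_{j\ge1}\frac{\mathrm{Var}\,G(2^jP)}{2^{j+2}\mathcal R}\lesssim\mathcal R.$$

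Since $\lambda P=4\mathcal R$, part (ii) follows. □

**Corollary.** *Let $W_\alpha=\sum_kw_kk^\alpha$. If $T\ge\tau K$ and $P\le TW_1/(\tau K^2)$, then*

$$\mathcal R(P)=\Theta\big(W_{1/2}\sqrt{\tau T}+\sqrt{W_1\tau TP}\big).$$

*Proof.* For the upper bound, drop the minimum with $T$ and optimize $\lambda$. Conversely, $\Psi(\lambda)\ge W_{1/2}\sqrt{\tau T}$ and $\Psi(\lambda)\ge\tau TW_1/\max\{\lambda,\tau K\}$. Use the arithmetic–geometric mean inequality when $\lambda\ge\tau K$, and the bound on $P$ otherwise. □

| problem | order of $\rho(p)$, $p\le1/4$ | order of $\mathcal R(P)$ |
|---|---|---|
| Experts | $\min\{1,pn\}$ | $\sqrt{T(1+P)\ln n}$ |
| $r$-sets, $r\le n/2$ | $\min\{r,pn\}$ | $\sqrt{Tr(r+P)\ln(n/r)}$ |
| Spanning trees, complete graph on $m\ge3$ vertices | $\min\{m,pm^2\}$ | $\sqrt{Tm(m+P)\ln m}$ |
| Permutahedron | $pn^2$ | $n\sqrt{T(n^2+P)}$ |
| Truncated permutahedron, largest entry $m\ge2$ | $m\min\{m,pn\}$ | $m\sqrt{T(m^2+P)\ln(en/m)}$ |

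**Table 1.** Minimax tracking regret for $\tau=1$, in the range of the corollary.

To see that static regret does not determine tracking regret, take the direct sum of a two-expert problem and an $N$-expert problem scaled by $1/\sqrt{\ln N}$. Its diameter and $W_{1/2}$ are $\Theta(1)$, as for two experts alone. However, it has $W_1=\Theta(\sqrt{\ln N})$.

## 6 Several submodular constraints

Let $f_1,f_2,\dots$ be finitely many monotone submodular functions on subsets $E_1,E_2,\dots$ of $[n]$, each vanishing on $\emptyset$. Suppose that every element belongs to at least one and at most $d$ of these subsets. Let

$$X=\{x\ge0: x(S)\le f_l(S)\text{ for all }l\text{ and all }S\subseteq E_l\},$$

and assume $X\ne\{0\}$. The case $d=2$ includes the polytopes of bipartite matchings, branchings, and common independent sets of two matroids.

Both the player and the comparator now choose points of $X$. Here the signed range $[-1,1]^n$ matters, because nonnegative losses would make the origin optimal.

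Define $\rho(p)=\mathbf E\max_{x\in X}x(R_p)$, and define $\rho_k$, $w_k$ and $\Psi$ from it as before. This profile is nondecreasing, and subsampling gives $\rho(p/4)\ge\rho(p)/4$.

**Theorem 4.** *For every protocol, the minimax value over $X$ satisfies*

$$\frac1{8d+12}\sum_kw_k\,v(2^k,4d+4)\ \le\ V(X)\ \le\ 384\,d\sum_kw_k\,v(4^k,1/11).$$

*Theorem 3(ii) holds for $X$, with constants depending only on $d$.*

*Proof. Upper bound.* In Algorithm 1, let $x_t$ be an $\ell_1$-nearest point of $X$ to $y_t$. Let $\sigma_t$ be a subgradient at $y_t$ of the $\ell_1$ distance to $X$. Then $\|\sigma_t\|_\infty\le1$ and (3) holds, so Lemma 1 still applies. By Lemma 4, it suffices to find a box cover of size $(d\rho_k)$.

For a set $R$, build $y(R)\in X$ by scanning $R$ in index order and making each coordinate as large as possible. Let $\beta_i=\mathbf E\,y_i(R_p\cup\{i\})$. Then $p\|\beta\|_1=\mathbf E\|y(R_p)\|_1\le\rho(p)$.

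Fix $x\in X$, and write $y=y(R_p)$. By polymatroid augmentation [8], we can remove mass at most $y(E_l)$ from $x$ so that the remainder plus $y$ satisfies constraint $l$. Take the coordinatewise minimum of these remainders. This gives $0\le x'\le x$ with $y+x'\in X$ and $\|x-x'\|_1\le d\|y\|_1$.

The greedy rule implies $x'_i\le y_i(R_p\cup\{i\})$. So $\mathbf Ex'$ lies in the box $[0,\beta]$, within distance $d\rho(p)$ of $x$. Use these boxes for $p=4^{-k}$, with $o=0$. Finally, $\|x\|_1\le\rho(1)\le4\rho_1$.

*A Lipschitz map onto $X$.* Fix an ordering of the elements, and number them accordingly. For $x\ge0$, put

$$L^l_i(x)=\max_{S\subseteq E_l\cap[i]}\big(x(S)-f_l(S)\big),\qquad h^l_i=L^l_i-L^l_{i-1}.$$

On $E_l$, the vector $x-h^l(x)$ is the greedy vector of the polymatroid of $f_l$ truncated at $x$ [8]. It is therefore nonnegative and satisfies constraint $l$.

Each $h^l_i$ is nondecreasing in $x$. Indeed, let $x\le x'$, and let $S$ and $S'$ attain $L^l_i(x)$ and $L^l_{i-1}(x')$. Testing $S\cup S'$ and $S\cap S'$ gives

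$$L^l_i(x')+L^l_{i-1}(x)\ge L^l_i(x)+L^l_{i-1}(x').$$

Also $\sum_ih^l_i=L^l_n$ is $1$-Lipschitz. So changing one coordinate by $\epsilon$ changes $h^l$ by at most $\epsilon$ in $\ell_1$, and it affects at most $d$ indices $l$.

Hence the coordinatewise maximum $h=\max_lh^l$ is $d$-Lipschitz and vanishes on $X$. The map $\Pi(x)=x-h(x)$ takes values in $X$ and is $(d+1)$-Lipschitz. Its $i$-th coordinate depends only on $x_1,\dots,x_i$.

*Lower bound.* Put $\theta=2d+3$, $s_j=\theta^{-j}\rho_1$ and $k_j=\kappa_\rho(s_j)$. Use $j=0,\dots,J$, where $J$ is the first index with $k_J=K$. Since $\theta>4$, the levels $k_j$ are distinct.

Let each element independently join at most one of the sets $U_{j,a}$, $a\in[2^{k_j}]$, choosing each with probability $4^{-k_j}$. By a fixed rule, choose a point of $X$ of maximum mass supported on $U_{j,a}$. Scale it by $s_j/\rho_{k_j}\le1$ to obtain $x^{j,a}$, whose expected mass is $s_j$.

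Order the elements by decreasing $j$ and then by index, with unassigned elements last. Put $c(\mathbf a)=\Pi\big(\sum_jx^{j,a_j}\big)$.

The mass removed from $U_{j,a_j}$ depends only on the terms with index at least $j$. Since $h(x^{j,a_j})=0$, it is at most $d\sum_{j'>j}\|x^{j',a_{j'}}\|_1$, whose mean is at most $s_j/2$. By symmetry, the first part of (4) holds with $\alpha_j=0$ and $m_j\ge s_j/2$.

Changing $a_j$ moves $c(\mathbf a)$ by at most $2(d+1)s_j$ in expectation. So this hashing has stretch $2d+2$. By (1),

$$\sum_jm_j\phi(k_j)\ge\frac12\sum_js_j\phi(k_j)\ge\frac{\langle\rho,\phi\rangle}{2\theta}.$$

Lemmas 5 and 6 now give the stated lower bound.

The proof of Theorem 3(ii) uses only the representation, the hashing, convexity and the diameter bound $8\rho_1$. All four are available for $X$. □

## 7 Conclusion

We have bounded the minimax regret over any base polyhedron, above and below, by weighted sums of minimax regrets for experts. The weights depend only on the average width of the polyhedron along random subsets. For tracking with a fixed delay the bounds match, and the projection and decomposition procedures of [16] suffice to attain them.

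We have not shown that $v(N^2,1/11)=O(v(N,4))$ for every protocol, so the two sides of Theorem 1 may differ for other penalties or feedback schedules. It would also be interesting to find reductions that preserve the cost of switching between the player's sampled concepts.
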